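# One Potential Is Enough: A Short Proof of the Sageflow Bound under Stragglers and Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sageflow is a federated learning (FL) scheme that tolerates late and poisoned models. Its convergence theorem, due to Park, Han, Choi and Moon, says that the expected optimality gap decays linearly down to an explicit error level $Z$. The original proof accumulates errors over the local updates, accumulates them again over the global rounds, and compares the total with $Z$. We give a proof in which nothing accumulates. Once the gap is measured from $Z$, a single local update pays for both stragglers and adversaries, and every global round is a contraction. The proof is self-contained, keeps the original constants, and covers any number of local updates. It adopts two conventions implicit in the original proof, and we show that the theorem is false if either is dropped.

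## 1 Introduction

A server in FL builds a global model by averaging models trained on devices. Some of these models arrive late, and some are corrupted on purpose. Sageflow [1] groups the received models by delay, filters and reweights each group using public data, and then averages the groups. For smooth and strongly convex objectives, Theorem 1 of [1] bounds the expected optimality gap after $T$ rounds by $\nu^T$ times the initial gap plus $(1-\nu^T)Z$. The level $Z$ collects the effects of gradient noise, stragglers and adversaries.

The proof in [1] has two layers. The first unrolls the local updates through nested conditional expectations, sums a geometric series, and applies Bernoulli's inequality. The second carries three error terms and the benign share of each group through the aggregation, unrolls the global rounds, and sums another series. A final estimate turns the resulting constant into $Z$.

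**Main contributions.** We start from $Z$ instead. For the potential $\Phi(\mathbf w)=\mathbb E[F(\mathbf w)-F(\mathbf w^*)]-Z$, the theorem says exactly that $\Phi(\mathbf w_T)\le\nu^T\Phi(\mathbf w_0)$. A local update contracts this potential and also lowers it by the sum of the straggler and adversary errors. The server gives back at most that sum. Our results are the following.

- We give a **short proof of the Sageflow bound** with the same $\nu$ and $Z$. It needs no nested conditioning, no geometric series, no tracking of benign shares and no final comparison of constants.
- The proof covers **every number $E$ of local updates**. The final estimate in [1] can fail for large $E$, so the shorter argument also closes a gap.
- We show that **two conventions of the original proof are necessary**. Our proof also gives a bound for loss weights that depend arbitrarily on the gradient noise.

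**Related works.** The closest work is the proof in Section L of the supplement to [1], which is the only earlier proof of this theorem that we know. Its authors attribute part of their argument to FedAsync [2]. From [1] we keep the use of convexity at the server and the comparison of a stale model with the current one.

Our Lemma 1 is the standard inequality for an inexact gradient step. Friedlander and Schmidt [3, Lemma 2.1] prove it for step size $1/L$, and we repeat their calculation; see [4] for extensions to biased SGD. Subtracting a constant to turn an SGD recursion into a contraction is also standard, as in the proof of [5, Theorem 4.6]. What we add is to subtract the *global* level $Z$ inside the *local* recursion, and to run that recursion on a whole weighted group at once.

Inverse-loss weights are also analyzed in FedLBW [6], for nonconvex objectives and under separate assumptions on the spread of the weights. None of these results is used below without proof.

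## 2 Sageflow for Federated Learning

We recall the scheme of [1]. Device $k\in\{1,\dots,N\}$ holds $m_k$ samples with average loss $F_k$. The goal is to find the minimizer $\mathbf w^*$ of $F=\sum_k m_kF_k/\sum_k m_k$, starting from a fixed model $\mathbf w_0$.

### 2.1 Local Updates and Staleness-Aware Grouping

In round $i$, the server sends $\mathbf w_i$ to $K$ devices. A benign device $k$ sets $\mathbf w_i^0(k)=\mathbf w_i$ and makes $E\ge1$ updates with learning rate $\eta>0$ and minibatches $\xi_i^j(k)$:

$$\mathbf w_i^{j+1}(k)=\mathbf w_i^j(k)-\eta\nabla F_k(\mathbf w_i^j(k),\xi_i^j(k)),\qquad j=0,\dots,E-1.\tag{1}$$

It returns $\mathbf w_i(k)=\mathbf w_i^E(k)$. An adversary returns an arbitrary $\mathbf w_i(k)$.

The devices that start in round $i$ and report in round $t\ge i$ form the group $U_t^{(i)}$, with benign part $B_t^{(i)}$ and adversarial part $M_t^{(i)}$. As in [1], these sets are treated as given. If they are drawn independently of the minibatches, one conditions on them.

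### 2.2 Filtering and Weighted Averaging

The server evaluates each received model on public data. A model whose entropy is at least $E_{th}$ gets weight $\beta_i^{(k)}=0$. The others get weights $\beta_i^{(k)}\propto m_k/F_{pub}(\mathbf w_i(k))^\delta$, where $F_{pub}$ is the public loss. Group $U_t^{(i)}$ gets weight $\alpha_t^{(i)}\propto(t-i+1)^{-\lambda}\sum_{k\in U_t^{(i)}}m_k$. For $\gamma\in(0,1]$, the update is

$$\mathbf v_{t+1}^{(i)}=\sum_{k\in U_t^{(i)}}\beta_i^{(k)}\mathbf w_i(k),\qquad \mathbf w_{t+1}=(1-\gamma)\mathbf w_t+\gamma\sum_{i=0}^t\alpha_t^{(i)}\mathbf v_{t+1}^{(i)}.\tag{2}$$

As in [1], the $\beta$'s sum to one in each nonempty group, and the $\alpha$'s sum to one in each round. Empty groups have weight zero and are omitted.

## 3 Convergence Analysis

The two assumptions are those of [1].

**Assumption 1** *$F$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$. That is, for all $x,y$,*

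$$\frac\mu2\|y-x\|^2\le F(y)-F(x)-\nabla F(x)^\top(y-x)\le\frac L2\|y-x\|^2.$$

**Assumption 2** *In every benign update (1), the gradient error $\epsilon_i^j(k)=\nabla F_k(\mathbf w_i^j(k),\xi_i^j(k))-\nabla F(\mathbf w_i^j(k))$ satisfies $\mathbb E\|\epsilon_i^j(k)\|^2\le\rho_1$.*

**Definition 1** *The straggler and adversary errors are*

$$G_t=\sum_{i=0}^{t-1}\alpha_t^{(i)}[F(\mathbf w_i)-F(\mathbf w_t)],\qquad \Omega_t^{(i)}=\sum_{k\in M_t^{(i)}}\beta_i^{(k)}[F(\mathbf w_i(k))-F(\mathbf w^*)].$$

*We set $G_{max}=\max_{0\le t\le T}\mathbb E\,G_t$ and $\Omega_{max}=\max_{0\le i\le t\le T}\mathbb E\,\Omega_t^{(i)}$.*

These errors are random, although [1] handles them as numbers. We put the expectation inside the maximum, which gives the smaller constants. Our bound therefore implies the versions that use expected maxima, or deterministic upper bounds on the maxima.

We make explicit two conventions on which Section L.3 of the supplement to [1] relies.

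- **(C1) Round zero counts in $G_{max}$.** Since $G_0=0$, this gives $G_{max}\ge0$. The statement in [1] prints the range $1\le t\le T$, but step (d) of its last chain of inequalities bounds $G_0$ by $G_{max}$.
- **(C2) The loss weights are held fixed when averaging the noise.** Formally, Assumption 2 is read as $\mathbb E[\|\epsilon_i^j(k)\|^2\mid\beta_i^{(k)}]\le\rho_1$. In [1], step (c) of inequality (8) takes the weights out of the expectation as constants. The convention holds automatically for constant weights, for weights independent of the errors, and for arbitrary weights when $\|\epsilon_i^j(k)\|^2\le\rho_1$ almost surely.

Section 4 shows that the theorem is false without either convention.

**Theorem 1 (Park, Han, Choi and Moon [1])** *Let Assumptions 1 and 2 hold, with conventions (C1) and (C2), and let $\eta<1/L$. For all $T,E,\gamma,\lambda,E_{th}$ and $\delta$,*

$$\mathbb E[F(\mathbf w_T)-F(\mathbf w^*)]\le\nu^T[F(\mathbf w_0)-F(\mathbf w^*)]+(1-\nu^T)Z,\tag{3}$$

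*where*

$$\nu=1-\gamma+\gamma(1-\eta\mu)^E,\qquad Z=\frac{\rho_1+2\mu G_{max}+2\mu\Omega_{max}}{2\eta\mu^2}.\tag{4}$$

The complete proof is in Section A of the Supplementary Material. It rests on reading the definition of $Z$ as

$$\eta\mu Z=\frac{\rho_1}{2\mu}+G_{max}+\Omega_{max}.\tag{5}$$

The left side is the guaranteed progress of one exact gradient step from a model whose gap is $Z$. The right side covers the noise of that step, the stragglers and the adversaries.

The noise enters the proof through a single inequality. This gives two further bounds, derived in Section B.

**Corollary 1** *(i) Theorem 1 remains true with $\rho_1$ in (4) replaced by the smaller number $\eta\mu\rho_1$. (ii) Without (C2), it remains true with $\rho_1$ in (4) replaced by $K\eta\mu\rho_1$. In particular, (C2) is unnecessary when $K\eta\mu\le1$.*

## 4 Examples

Both examples use the scalar loss $\ell(w;x)=\frac12(w-x)^2$ on data with overall mean zero. Thus $\mu=L=1$, $w^*=0$ and $F(w)-F(w^*)=w^2/2$, and the gradient error of a sample $x$ is $-x$. We take $w_0=0$, $T=E=\gamma=1$, $\eta=3/4$, minibatches of size one, no adversaries and no filtering ($E_{th}=\infty$). A device that draws $x$ in round 0 returns $3x/4$. The right side of (3) equals $\rho_1/2+G_{max}$.

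**Example without (C1).** Two devices hold the single samples $1$ and $-1$, so $\rho_1=1$. The run is deterministic, so (C2) holds. The first device reports in round 0. The second reports one round late and is the only arrival of round 1. Then $w_1=3/4$, the left side of (3) is $9/32$, and $G_1=-9/32$. If round zero were excluded from $G_{max}$, the right side would be $1/2-9/32=7/32$, and (3) would fail.

**Example without (C2).** Take $N=K\ge5$ devices that sample independently and are never late, so $G_{max}=0$. Each holds one sample equal to $K-1$ and $K-1$ samples equal to $-1$. The unconditional Assumption 2 holds with $\rho_1=K-1$. Let the public data be the single sample $K-1$.

With probability $1-(1-1/K)^K>1/2$, some device draws $K-1$. Such devices have the smallest public loss, so on this event $w_1\to\frac34(K-1)$ as $\delta\to\infty$. There are finitely many outcomes, so for all large $\delta$,

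$$\mathbb E[F(w_1)-F(w^*)]>\frac9{64}(K-1)^2>\frac{K-1}2=\frac{\rho_1}2.$$

Hence (3) fails. Corollary 1(ii) gives the upper bound $\frac38K(K-1)$ here, so its factor $K$ has the right order.

## 5 Conclusion

The Sageflow bound is the contraction of one potential, the optimality gap measured from $Z$. The last local update absorbs the errors introduced at the server, so no error has to be summed over time. The same argument bounds the cost of letting the loss weights depend on the gradient noise. It would be useful to know which conditions on the public data remove the factor $K$ from this cost.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Notation for the Proof

Write $f=F-F(\mathbf w^*)\ge0$, $q=(1-\eta\mu)^E$ and $\Phi(\mathbf w)=\mathbb Ef(\mathbf w)-Z$. Note that $0<\eta\mu<1$. We may assume $\Omega_{max}<\infty$, since otherwise there is nothing to prove. All expectations below are then finite, by Lemma 1, convexity and induction on the round.

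### A.2 One-Step Lemma and Proof

**Lemma 1** *For all vectors $x$ and $g$,*

$$f(x-\eta g)\le(1-\eta\mu)f(x)+\frac\eta2\|g-\nabla F(x)\|^2.$$

*Proof of Lemma 1.* Strong convexity gives $f(x)\le\nabla F(x)^\top(x-\mathbf w^*)-\frac\mu2\|x-\mathbf w^*\|^2\le\frac1{2\mu}\|\nabla F(x)\|^2$. Therefore

$$\begin{aligned}
f(x-\eta g)&\le f(x)-\eta\nabla F(x)^\top g+\tfrac\eta2\|g\|^2&&\blacktriangleright\ \text{smoothness and }\eta L<1\\
&=f(x)-\tfrac\eta2\|\nabla F(x)\|^2+\tfrac\eta2\|g-\nabla F(x)\|^2\\
&\le(1-\eta\mu)f(x)+\tfrac\eta2\|g-\nabla F(x)\|^2.&&\square
\end{aligned}$$

### A.3 Proof of Theorem 1

Fix $t<T$ and a nonempty group $U_t^{(i)}$. Sums over $k$ run over its benign part $B_t^{(i)}$, so $\sum_k\beta_i^{(k)}\le1$. Assumption 2 with (C2) gives

$$\mathbb E\Big[\sum_k\beta_i^{(k)}\|\epsilon_i^j(k)\|^2\Big]\le\rho_1\le\frac{\rho_1}{\eta\mu}.\tag{6}$$

We follow the benign devices together, using the weights they eventually receive:

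$$\phi_j=\mathbb E\Big[\sum_k\beta_i^{(k)}f(\mathbf w_i^j(k))\Big]-Z,\qquad j=0,\dots,E.$$

Since $f\ge0$, we have $\phi_0\le\Phi(\mathbf w_i)$. Lemma 1 holds for every outcome, so we may multiply it by $\beta_i^{(k)}$, sum over $k$ and take expectations. By (6) and (5),

$$\phi_{j+1}\le(1-\eta\mu)\phi_j-\eta\mu Z+\frac{\rho_1}{2\mu}=(1-\eta\mu)\phi_j-(G_{max}+\Omega_{max}).\tag{7}$$

The surplus $G_{max}+\Omega_{max}$ is nonnegative, by (C1) and $\Omega_t^{(i)}\ge0$. We keep it in the last update and discard it in the others, which gives $\phi_E\le q\Phi(\mathbf w_i)-G_{max}-\Omega_{max}$. By convexity of $f$,

$$\Phi(\mathbf v_{t+1}^{(i)})\le\phi_E+\mathbb E\,\Omega_t^{(i)}\le q\Phi(\mathbf w_i)-G_{max}.\tag{8}$$

Averaging over the groups, we obtain

$$\begin{aligned}
\Phi(\mathbf w_{t+1})&\overset{(a)}\le(1-\gamma)\Phi(\mathbf w_t)+\gamma\Big[q\sum_{i=0}^t\alpha_t^{(i)}\Phi(\mathbf w_i)-G_{max}\Big]\\
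&\overset{(b)}=\nu\,\Phi(\mathbf w_t)+\gamma\,[\,q\,\mathbb E\,G_t-G_{max}]\ \overset{(c)}\le\ \nu\,\Phi(\mathbf w_t).
\end{aligned}$$

Step $(a)$ uses (2), convexity and (8). Step $(b)$ is the definition of $G_t$, in the form $\sum_i\alpha_t^{(i)}\Phi(\mathbf w_i)=\Phi(\mathbf w_t)+\mathbb E\,G_t$. Step $(c)$ uses $q\,\mathbb E\,G_t\le qG_{max}\le G_{max}$.

Since $\nu\ge0$, it follows that $\Phi(\mathbf w_T)\le\nu^T\Phi(\mathbf w_0)$, which is (3). $\square$

## B Additional Discussions on the Noise Term

**Proof of Corollary 1.** Section A uses the noise bound only through the inequality between the two ends of (6). So if the left side of (6) is always at most $\sigma$, the proof applies with $\eta\mu\sigma$ in place of $\rho_1$ in $Z$. Under (C2) we can take $\sigma=\rho_1$, which gives (i). Without (C2) we can take $\sigma=K\rho_1$, because $\beta_i^{(k)}\le1$ and $|B_t^{(i)}|\le K$. This gives (ii). $\square$

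**Comparison with the proof in [1].** After summing its two series, the original proof reaches the error level

$$\frac{E\eta\rho_1+2G_{max}+2\Omega_{max}}{2(1-q)},$$

and its last step bounds this by $Z$. When $G_{max}=\Omega_{max}=0$ and $\rho_1>0$, that step requires $E(\eta\mu)^2\le1-q$, which is false for $E\ge(\eta\mu)^{-2}$. The factor $E$ comes from adding up the noise of the local updates. In (7), each update pays for its own noise, so this factor never appears.
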